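\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hn}{\mathcal{H}_n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sym}{Sym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Accuracy thresholds for approximate designs]{Sharp accuracy thresholds for low-rank matrix recovery from approximate designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the recovery of Hermitian $n\times n$ matrices of rank $r$ from rank-one measurements sampled from an approximate complex projective $t$-design. Known guarantees require an operator norm accuracy of order $1/r$ for $t=3$ and of order $1/r^2$ for $t=4$. We ask how much accuracy is really needed, and whether a larger $t$ can make up for a lack of it. We show that the critical accuracy is of order $\min\{1,t^2/r\}$. For positive semidefinite matrices we also find exact thresholds, in terms of the condition number $\kappa$ of the $t$-th moment operator and an explicit ratio $K(t,r)$ of rising factorials. For fixed $r$ and odd $t\geq 3$, the worst-case number of measurements is of order $n$ if $\kappa<K(t-1,r)$, is $n^t$ up to a logarithm if $K(t-1,r)\leq\kappa<K(t,r)$, and is infinite otherwise. For phase retrieval via PhaseLift, the thresholds are central binomial coefficients. For general Hermitian matrices, the guarantees hold with $K^{1/2}$ in place of $K$, and the exponent $1/2$ is optimal.
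\end{abstract}

\maketitle

\section{Introduction}

Let $\Hn$ be the space of Hermitian $n\times n$ matrices. Unit vectors $a_1,\ldots,a_m\in\C^n$ define the measurement operator
\[
\A\colon\Hn\to\R^m,\qquad \A(Z)=\big(n\,a_j^*Za_j\big)_{j=1}^m .
\]
We wish to reconstruct a matrix $X\in\Hn$ of (approximately) low rank from the data $b=\A(X)+\epsilon$, where $\|\epsilon\|_{\ell_q}\leq\eta$. The standard method is nuclear norm minimization,
\begin{equation}\label{eq:P}
\min_{Z\in\Hn}\|Z\|_*\quad\text{subject to}\quad\|\A(Z)-b\|_{\ell_q}\leq\eta .
\end{equation}
In phase retrieval and in quantum state tomography $X$ is positive semidefinite, and one solves
\begin{equation}\label{eq:Pplus}
\min_{Z\succeq0}\tr(Z)\quad\text{subject to}\quad\|\A(Z)-b\|_{\ell_q}\leq\eta .
\end{equation}
For rank one, this is PhaseLift \cite{CSV}.

By an \emph{ensemble} $\{p_i,w_i\}_{1\leq i\leq N}$ we mean finitely many unit vectors $w_i\in\C^n$ with probabilities $p_i$. The $a_j$ will always be drawn independently from an ensemble. Recovery guarantees are available when the low moments of the ensemble are close to those of the uniform distribution on the sphere, in the following sense; cf.\ \cite{AE,KRT}.

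\begin{definition}
The $t$-th moment operator of an ensemble is
\[
M_t=\binom{n+t-1}{t}\sum_{i=1}^Np_i(w_iw_i^*)^{\otimes t},
\]
regarded as an operator on the symmetric subspace $\sym^t(\C^n)$. The ensemble is an approximate $t$-design of accuracy $\theta_\infty$ if $\|M_t-\mathrm{id}\|_\infty\leq\theta_\infty$, and an exact $t$-design if $M_t=\mathrm{id}$. We write $\alpha$ and $\beta$ for the smallest and the largest eigenvalue of $M_t$, and $\kappa_t=\beta/\alpha\in[1,\infty]$ for its condition number.
\end{definition}

The uniform distribution has $M_t=\mathrm{id}$. For any ensemble the eigenvalues of $M_t$ have mean one, so $1/\kappa_t\leq\alpha\leq1\leq\beta\leq\kappa_t$. In quantum information theory $\theta_\infty$ is called the relative error. It is the notion of accuracy in which shallow random circuits are known to generate designs \cite{SHH}.

Gross, Krahmer and Kueng \cite{GKK} introduced designs into this subject and showed that an exact $2$-design may require order $n^2$ measurements, even for rank one. For $4$-designs, $O(rn\log n)$ measurements suffice for rank $r$, provided that $\theta_\infty\lesssim r^{-2}$ \cite{KRT,KKRT}. Huang and Li \cite{HL} removed the logarithm for exact $4$-designs. For $3$-designs, Gilles \cite{G} proved that $O(r^3n\log n)$ measurements suffice if $\theta_\infty\lesssim r^{-1}$.

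So the theorem for $3$-designs tolerates a larger error than the theorem for $4$-designs. This raises the question treated in this paper: \emph{how inaccurate may a $t$-design be and still allow recovery of rank $r$, and how does the answer depend on $t$?} We show that the admissible error grows quadratically with $t$, and for positive semidefinite matrices we find the largest admissible condition number exactly. We also show that, for odd $t$, recovery from $O(n)$ random vectors costs exactly one moment more than recovery from the whole ensemble. This extends the known contrast between $2$-designs and $3$-designs to higher orders.

Two recent works are related. Cho, Oh and Kim \cite[Proposition 1]{COK} construct approximate unitary $3$-designs with relative error of order $1/n$ for which tomography is arbitrarily ill-conditioned. This corresponds to the necessity of our accuracy condition for $t=3$ and $r$ of order $n$. Yang, Xiao and Zhu \cite{YXZ} determine how the Fisher information that an exact $t$-design guarantees on pure states depends on $t$. As in our case, their bounds are sharp at odd orders.

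\section{Main results}

For $Z\in\Hn$, let $Z_r$ be the part of its spectral decomposition belonging to $r$ eigenvalues of largest modulus, and let $Z_c=Z-Z_r$. Write $(s)_j=s(s+1)\cdots(s+j-1)$. For integers $t\geq1$ and real $s>0$ we define
\[
K(t,s)=\frac{(s)_t}{(s)_{\lfloor t/2\rfloor}\,(s)_{\lceil t/2\rceil}}
=\prod_{j=0}^{\lfloor t/2\rfloor-1}\Big(1+\frac{\lceil t/2\rceil}{s+j}\Big).
\]
This is nonincreasing in $s$. We have $K(1,r)=1$, $K(2,r)=1+1/r$, $K(3,r)=1+2/r$ and
\[
K(t,1)=\binom{t}{\lfloor t/2\rfloor},\qquad
\frac{\lfloor t^2/4\rfloor}{r+t}\leq\log K(t,r)\leq\frac{\lfloor t^2/4\rfloor}{r}.
\]
We say that a program \emph{recovers} $X$ if $X$ is its only solution for $b=\A(X)$ and $\eta=0$.

\begin{theorem}\label{th:upper}
Let $t\geq2$ and $1\leq r\leq n$, and let $a_1,\ldots,a_m$ be drawn from an ensemble in $\C^n$ with $\kappa_t\leq\kappa$.
\begin{enumerate}[(a)]
\item Suppose that $\kappa<K(t-1,r)$ and $m\geq Cn$. Then, with probability at least $1-e^{-cm}$, for all $X\succeq0$ and $q\geq1$, every solution $X^\#$ of \eqref{eq:Pplus} satisfies
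\[
\|X-X^\#\|_*\leq C\Big(\|X_c\|_*+\frac{\eta}{m^{1/q}}\Big).
\]
\item Suppose that $\kappa<K(t,r)$ and $m\geq Cn^t\log(2n)$. Then, with probability at least $1-e^{-cm/n^t}$, program \eqref{eq:Pplus} recovers all $X\succeq0$ of rank at most $r$.
\item Both statements hold for Hermitian $X$ and program \eqref{eq:P} if $K$ is replaced by $K^{1/2}$.
\end{enumerate}
The constants $C,c>0$ depend only on $t$, $r$ and $\kappa$.
\end{theorem}

The next theorem shows that these conditions are sharp.

\begin{theorem}\label{th:lower}
Let $t\geq2$ and $n\geq2r$. Call a sample \emph{ambiguous} if $\A$ takes the same value on two distinct orthogonal projections of rank $r$.
\begin{enumerate}[(a)]
\item There is an ensemble in $\C^n$ with $\kappa_t=K(t,r)$ for which every sample is ambiguous.
\item For odd $t$ there is an ensemble in $\C^n$ with $\kappa_t\leq K(t-1,r)$ for which a sample of size
\[
m<\frac{(n)_t}{4(r)_t}
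\]
is ambiguous with probability greater than $1/2$. For even $t$ the same holds with $\kappa_t\leq\frac{2r+t-1}{2r+t-2}K(t-1,r)$. For $t=3$ and $n\geq10r$, the condition on $m$ can be replaced by $m\leq\frac{(n)_3}{8(r)_3}\log\lfloor\frac n{2r}\rfloor$.
\item Let $\zeta>1/2$, let $r\geq r_0(t,\zeta)$ and let $n\geq2r^{3/2}$. There is an ensemble with $\kappa_t\leq K(t,r)^\zeta$ for which \eqref{eq:P} fails to recover some Hermitian matrix of rank $r$ from every sample. If $t\geq3$, there is also an ensemble with $\kappa_t\leq K(t-1,r)^\zeta$ for which such a failure has probability greater than $1/2$ whenever $m<(n)_t/(2(r)_t)$.
\end{enumerate}
\end{theorem}

To summarize the two theorems, fix $r$, $\kappa\geq1$ and an odd $t\geq3$. Let $m^*(n)$ be the least $m$ such that, for every ensemble in $\C^n$ with $\kappa_t\leq\kappa$, program \eqref{eq:Pplus} recovers all $X\succeq0$ of rank at most $r$ with probability at least $1/2$. Since the $a_j$ must span $\C^n$, we have $m^*(n)\geq n$. Hence, as $n\to\infty$,
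\[
\begin{array}{ll}
m^*(n)\asymp n &\quad\text{if }\ \kappa<K(t-1,r),\\[3pt]
n^t\lesssim m^*(n)\lesssim n^t\log n &\quad\text{if }\ K(t-1,r)\leq\kappa<K(t,r),\\[3pt]
m^*(n)=\infty &\quad\text{if }\ K(t,r)\leq\kappa .
\end{array}
\]
For $t=3$ the middle line is $m^*(n)\asymp n^3\log n$. The lower bounds hold for every reconstruction method, so the convex relaxation loses nothing in either threshold. For PhaseLift, the two thresholds are $2$ and $3$ if $t=3$, they are $6$ and $10$ if $t=5$, and they grow like $2^t/\sqrt t$. Thus an ensemble can be very far from a $t$-design and still be guaranteed to work.

Our last result returns to the accuracy $\theta_\infty$ and makes the dependence on $r$ and $t$ explicit.

\begin{theorem}\label{th:accuracy}
Let $t\geq3$, $q\geq1$, $1\leq r\leq n$, $0<\rho<1$ and $s=r/\rho^2$. Let $a_1,\ldots,a_m$ be drawn from an approximate $t$-design of accuracy
\[
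\theta_\infty\leq c_0\min\Big\{1,\frac{t^2}{s}\Big\}.
\]
Put $L=\sqrt s$ if $t=3$ and $L=(1+\theta_\infty s^2/t^4)^{1/2}$ if $t\geq4$, and assume that $m\geq C_1L^2sn$. Then, with probability at least $1-\exp(-C_2m/L^2)$, for all $X\in\Hn$, every solution $X^\#$ of \eqref{eq:P} satisfies
\[
\|X-X^\#\|_F\leq\frac{2(1+\rho)^2}{(1-\rho)\sqrt r}\|X_c\|_*+\frac{2C_3(3+\rho)L}{1-\rho}\cdot\frac{\eta}{m^{1/q}} .
\]
The constants $c_0,C_1,C_2,C_3>0$ are absolute.

Conversely, if $n\geq2r$ and $n>t$, there is an approximate $t$-design of accuracy $\min\{1,t^2/r\}$ for which two distinct positive semidefinite matrices of rank at most $r$ always yield the same measurements.
\end{theorem}

Let us compare this with earlier work, for fixed $\rho$. For $t=3$, the accuracy assumed in \cite{G} turns out to be of optimal order. At that order, the number of measurements drops from $r^3n\log n$ to $r^2n$, and the noise factor drops from $r$ to $\sqrt r$. For $t=4$, the accuracy $r^{-2}$ of \cite{KRT,KKRT} gives $m=O(rn)$, and recovery remains possible up to accuracy of order $r^{-1}$. If the accuracy is a small constant, then $t$ of order $\sqrt r$ is necessary and sufficient, and it gives the optimal number $O(rn)$ of measurements.

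\begin{remark}
For even $t$ we locate the first threshold only up to the factor $\frac{2r+t-1}{2r+t-2}$. We also do not claim that the factor $L^2$ in the number of measurements is necessary. For exact $3$-designs, a bound linear in $r$ is conjectured in \cite{G}.
\end{remark}

\section{Proofs}

Write $Z=Z_+-Z_-$ for the decomposition of $Z\in\Hn$ into its positive and negative parts. The arguments of \cite{KRT,G} estimate moments of $a^*Za$. These involve cancellations between $a^*Z_+a$ and $a^*Z_-a$, which amplify the error of the design more and more as the order grows. We instead compare high powers of the two nonnegative quantities $a^*Z_\pm a$. Their expectations are known up to one and the same relative error, while the difference that we want to detect grows with the power. One further moment then shows that this difference is not caused by a rare event. That last step extends the use of the third moment in \cite{G}.

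Throughout, $a$ is drawn from the ensemble, $x=\sqrt n\,a$ and $x_j=\sqrt n\,a_j$. The vector $g\in\C^n$ is standard complex Gaussian, with $\E gg^*=\mathrm{id}$, and $u=g/\|g\|_{\ell_2}$. Recall that a sum $\Gamma_p$ of $p$ independent standard exponential variables has $\E\Gamma_p^j=(p)_j$.

\subsection{Proof of Theorem \ref{th:upper}}

Call a function on $\C^n$ \emph{positive of degree $j$} if it is a sum of products $\prod_{i=1}^jz^*B_iz$ with all $B_i\succeq0$. Put $\gamma_j=n^j/(n)_j$, so that $\max\{1/j!,\,e^{-j^2/(2n)}\}\leq\gamma_j\leq1$.

\begin{lemma}\label{lem:compare}
If $f$ is positive of degree $j\leq t$, then
\[
\alpha\gamma_j\,\E f(g)\leq\E f(x)\leq\beta\gamma_j\,\E f(g).
\]
\end{lemma}

\begin{proof}
We have $\alpha\E(uu^*)^{\otimes t}\preceq\E(aa^*)^{\otimes t}\preceq\beta\E(uu^*)^{\otimes t}$. Taking the trace against $B_1\otimes\cdots\otimes B_j\otimes\mathrm{id}^{\otimes(t-j)}\succeq0$ gives $\alpha\E f(u)\leq\E f(a)\leq\beta\E f(u)$. Finally, $\E f(g)=(n)_j\E f(u)$ and $f(x)=n^jf(a)$.
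\end{proof}

In particular,
\begin{equation}\label{eq:first}
\E|x^*Zx|\leq\E\,x^*|Z|x\leq\beta\|Z\|_*\qquad\text{for all }Z\in\Hn .
\end{equation}
The passage from the ensemble to a sample is a version of Mendelson's small ball method \cite{M}.

\begin{lemma}\label{lem:sample}
Let $t\geq3$ and $\kappa_t\leq\kappa$. Let $R,h,\delta>0$, and let $T\subset\Hn$ be a set whose elements satisfy
\[
\|Z\|_*\leq R\qquad\text{and}\qquad\E\min\{|x^*Zx|,h\}\geq\delta .
\]
If $m\geq C(\kappa)R^2n/\delta^2$, then with probability at least $1-\exp(-m\delta/(100h))$ we have $\|\A(Z)\|_{\ell_q}\geq m^{1/q}\delta/2$ for all $Z\in T$ and $q\geq1$.
\end{lemma}

\begin{proof}
Let $f_Z(z)=\min\{|z^*Zz|,h\}$. After multiplying each $Z\in T$ by a factor in $(0,1]$, we may assume that $\E f_Z(x)=\delta$. Then $\E f_Z(x)^2\leq h\delta$. Put $S=\sup_{Z\in T}\sum_j(\delta-f_Z(x_j))$. By \eqref{eq:first} we have $\delta\leq\kappa R$, so $m\geq4n$ if $C(\kappa)$ is large. Symmetrization, the contraction principle \cite[Chapter 4]{LT} and Lemma \ref{lem:cov} give
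\[
\E S\leq2R\,\E\Big\|\sum_{j=1}^m\varepsilon_jx_jx_j^*\Big\|_\infty\leq C'(\kappa)R\sqrt{mn}\leq\frac{m\delta}4,
\]
where the $\varepsilon_j$ are independent random signs. Bousquet's inequality \cite{B}, for centred functions bounded by $h$ and of variance at most $h\delta$, states that for $y>0$
\[
S\leq\E S+\sqrt{2y(mh\delta+2h\,\E S)}+hy/3
\]
with probability at least $1-e^{-y}$. For $y=m\delta/(100h)$ the right-hand side is less than $m\delta/2$. On this event $\|\A(Z)\|_{\ell_1}\geq m\delta/2$ on $T$, and H\"older's inequality gives the claim.
\end{proof}

The number $K$ comes from the following Gaussian estimates. For $B\succeq0$ let $\mu_k(B)=\E(g^*Bg)^k$. If $B\neq0$, let $v$ be a unit eigenvector for the eigenvalue $\|B\|_\infty$, and put
\[
e(B)=\frac{\tr B}{\|B\|_\infty}\in[1,\rank B],\qquad
\mu_{k,l}(B)=\frac1{l!}\,\E\,|v^*g|^{2l}(g^*Bg)^k .
\]

\begin{lemma}\label{lem:gauss}
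Let $0\neq B\succeq0$, $\lambda=\|B\|_\infty$, $s=e(B)$ and $k,l\geq1$.
\begin{enumerate}[(i)]
\item $\mu_k(B)\leq\lambda^k(s)_k=\prod_{j=0}^{k-1}(\tr B+j\lambda)\leq k!\,(\tr B)^k$.
\item If $\rank B\leq r$, then $\mu_k(B)\geq(\tr B/r)^k(r)_k$.
\item $\mu_{k,l}(B)\geq(\tr B+l\lambda)^k$ and $\mu_{k,l}(B)\geq\dfrac{(s+l)_k}{(s)_k}\,\mu_k(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $U=g^*Bg=\sum_i\lambda_i\xi_i$, where the $\lambda_i$ are the eigenvalues of $B$, $\lambda_1=\lambda$, and the $\xi_i$ are independent standard exponential variables. Integration by parts gives $\E\,\xi_if(\xi_i)=\E f(\xi_i)+\E\,\xi_if'(\xi_i)$ for polynomials $f$. Hence
\[
\mu_{j+1}(B)=\tr(B)\mu_j(B)+j\sum_i\lambda_i^2\,\E\,\xi_iU^{j-1}\leq\lambda(s+j)\mu_j(B).
\]
So the sequence $\mu_j(B)/(\lambda^j(s)_j)$ is nonincreasing, which proves (i).

For (ii), note that $\E(\sum_{i\leq r}\lambda_i\xi_i)^k$ is convex and symmetric in $\lambda_1,\ldots,\lambda_r$. For a given sum it is therefore smallest when all $\lambda_i$ are equal.

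For (iii), weighting by $\xi_1^l/l!$ changes the law of $\xi_1$ into that of $\Gamma_{l+1}$. Thus $\mu_{k,l}(B)=\E(U+\lambda\Gamma_l)^k$ with $\Gamma_l$ independent of $U$, and the first bound is Jensen's inequality. By the monotonicity above and the Chu--Vandermonde identity,
\begin{align*}
\mu_{k,l}(B)&=\sum_{j=0}^k\binom kj\mu_j(B)\lambda^{k-j}(l)_{k-j}\\
&\geq\frac{\mu_k(B)}{(s)_k}\sum_{j=0}^k\binom kj(s)_j(l)_{k-j}
=\frac{(s+l)_k}{(s)_k}\,\mu_k(B).\qedhere
\end{align*}
\end{proof}

The errors of the two programs lie close to the closed cones
\begin{align*}
\mathcal C_+&=\{Z\in\Hn:\tr Z\leq0,\ \rank Z_-\leq r\},\\
\mathcal C&=\{Z\in\Hn:\|Z\|_*\leq2r\|Z\|_\infty\}.
\end{align*}

\begin{lemma}\label{lem:cone}
If $X\succeq0$ and $X^\#$ solves \eqref{eq:Pplus}, then $X^\#-X$ has nuclear norm distance at most $2\|X_c\|_*$ from $\mathcal C_+$. If $X\in\Hn$ and $X^\#$ solves \eqref{eq:P}, the same holds with $\mathcal C$.
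\end{lemma}

\begin{proof}
In both cases $X$ is feasible, so $\|X^\#\|_*\leq\|X\|_*$. In the first case, $Y=X^\#-X_r$ has at most $r$ negative eigenvalues, and $\tr Y\leq\|X_c\|_*$. Multiplying $Y_+$ by a suitable factor in $[0,1]$ moves $Y$ into $\mathcal C_+$, at a cost of at most $\|X_c\|_*$. Moreover, $Y$ differs from $X^\#-X$ by $X_c$.

In the second case let $Z=X^\#-X$. Mirsky's inequality \cite{Mi} for the ordered singular values gives
\[
\|X\|_*\geq\|X+Z\|_*\geq\sum_j|\sigma_j(X)-\sigma_j(Z)|\geq\|X_r\|_*-\|Z_r\|_*+\|Z_c\|_*-\|X_c\|_*,
\]
so $\|Z_c\|_*\leq\|Z_r\|_*+2\|X_c\|_*$. Shrinking $Z_c$, at a cost of at most $2\|X_c\|_*$, produces a matrix $Z'$ with $\|Z'\|_*\leq2\|Z_r\|_*\leq2r\|Z'\|_\infty$.
\end{proof}

The next lemma is the core of the argument. It provides two positive functions that agree on the quadric $\{z^*Zz=0\}$, although their Gaussian means differ by a factor of at least $K$.

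\begin{lemma}\label{lem:key}
Let $d\geq2$, $k=\lfloor d/2\rfloor$, $l=\lceil d/2\rceil$ and $\|Z\|_*=1$. Assume either that $Z\in\mathcal C_+$ and $K=K(d,r)$, or that $Z\in\mathcal C$ and $K=K(d,r)^{1/2}$. Then there are an ordering $(B,B')$ of the pair $Z_+,Z_-$ and a unit vector $v$ such that
\[
P(z)=|v^*z|^{2l}(z^*Bz)^k,\qquad Q(z)=|v^*z|^{2l}(z^*B'z)^k
\]
satisfy $\E P(g)\geq K\,\E Q(g)$ and $\E P(g)\geq2^{-k}$.
\end{lemma}

\begin{proof}
It suffices to find an ordering with $B\neq0$ and
\begin{equation}\label{eq:goal}
\mu_{k,l}(B)\geq K\mu_k(B').
\end{equation}
Indeed, let $v$ be a top eigenvector of $B$. Since $B'v=0$, the variables $v^*g$ and $g^*B'g$ are independent. Hence $\E P(g)=l!\,\mu_{k,l}(B)$ and $\E Q(g)=l!\,\mu_k(B')$. Furthermore, $\E P(g)\geq(\tr B)^k$ and $\E P(g)\geq\E Q(g)\geq(\tr B')^k$, and one of the two traces is at least $1/2$.

We will repeatedly use the bound $\mu_{k,l}(B)\geq K(d,e(B))\mu_k(B)$ from Lemma \ref{lem:gauss}(iii).

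\emph{The cone $\mathcal C_+$.} Here $Z_-\neq0$ and $e(Z_-)\leq r$. If $\mu_k(Z_-)\geq\mu_k(Z_+)$, then \eqref{eq:goal} holds with $B=Z_-$. Otherwise $Z_+\neq0$, and Lemma \ref{lem:gauss}(i) and (ii) give
\[
(\tr Z_+)^k\prod_{j=0}^{k-1}\Big(1+\frac j{e(Z_+)}\Big)\geq\mu_k(Z_+)>\mu_k(Z_-)\geq(\tr Z_-)^k\prod_{j=0}^{k-1}\Big(1+\frac jr\Big).
\]
Since $\tr Z_+\leq\tr Z_-$, this forces $e(Z_+)<r$. So \eqref{eq:goal} holds with $B=Z_+$.

\emph{The cone $\mathcal C$.} To prove \eqref{eq:goal} we may multiply $Z$ by any nonzero real number. We therefore assume that $\|Z\|_\infty=\|Z_+\|_\infty=1$, and then $\tr Z_++\tr Z_-\leq2r$. The case $Z_-=0$ is trivial. If $\tr Z_+\leq r$, then
\[
\frac{\mu_{k,l}(Z_+)}{\mu_k(Z_-)}\cdot\frac{\mu_{k,l}(Z_-)}{\mu_k(Z_+)}\geq K(d,e(Z_+))\,K(d,e(Z_-))\geq K(d,r),
\]
so one of the two fractions is at least $K(d,r)^{1/2}$. If $\tr Z_+>r$, then $\tr Z_-<r$, and Lemma \ref{lem:gauss} gives $\mu_{k,l}(Z_+)\geq(r+l)^k$ and $\mu_k(Z_-)\leq(r)_k$. By the inequality of arithmetic and geometric means,
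\[
(r+l)_k\,(r)_k=\prod_{j=0}^{k-1}(r+l+j)(r+k-1-j)\leq(r+l)^{2k}.
\]
Thus $(r+l)^k/(r)_k\geq K(d,r)^{1/2}$, and \eqref{eq:goal} holds with $B=Z_+$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
We treat both programs at once, which also proves (c). Let $\mathcal K$ be $\mathcal C_+$ or $\mathcal C$, as appropriate. Put $d=t-1$ in (a) and $d=t$ in (b), and let $K$ be as in Lemma \ref{lem:key}. By assumption $1\leq\kappa<K$, which implies $d\geq2$. For $Z\in\mathcal K$ with $\|Z\|_*=1$, Lemmas \ref{lem:compare} and \ref{lem:key} give
\begin{equation}\label{eq:gap}
\E\big(P(x)-Q(x)\big)\geq\gamma_d\,\alpha\Big(1-\frac\kappa K\Big)\E P(g)\geq\frac{\kappa^{-1}-K^{-1}}{2^k\,d!}=:\delta_0>0 .
\end{equation}

\emph{Part (b).} The function $P-Q$ vanishes wherever $z^*Zz=0$. By \eqref{eq:gap}, no nonzero $Z\in\mathcal K$ can therefore vanish on all vectors of an ensemble with $\kappa_t<K$. In view of Lemma \ref{lem:cone}, it suffices to show that the empirical ensemble $\{1/m,a_j\}_{1\leq j\leq m}$ has condition number less than $K$.

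Its moment operator is an average of $m$ independent positive semidefinite matrices with mean $M_t$, whose size and norm both equal $D=\binom{n+t-1}t\leq n^t$. Choose $0<\varepsilon<1$ with $\kappa\frac{1+\varepsilon}{1-\varepsilon}<K$. By the matrix Chernoff inequality \cite[Theorem 1.1]{Tr}, the spectrum of this average lies in $[(1-\varepsilon)\alpha,(1+\varepsilon)\beta]$, except with probability at most $2D\exp(-\varepsilon^2\alpha m/(3D))$. Since $\alpha\geq1/\kappa$, this proves (b).

\emph{Part (a).} Let $Z\in\mathcal K$ with $\|Z\|_*=1$, and put $W=x^*(vv^*+|Z|)x$. Lemmas \ref{lem:compare} and \ref{lem:gauss}(i) give $\E W^t\leq\kappa\,2^t\,t!$. Moreover, $|x^*Zx|\leq W$ and
\[
|P(x)-Q(x)|\leq\min\{W^d,\,kW^{d-1}|x^*Zx|\}.
\]
Distinguishing the cases $W\leq h$ and $W>h$, we obtain for every $h>0$
\[
|P(x)-Q(x)|\leq kh^{d-1}\min\{|x^*Zx|,h\}+W^t/h .
\]
With $h=\kappa\,2^{t+1}t!/\delta_0$, inequality \eqref{eq:gap} now yields
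\[
\E\min\{|x^*Zx|,h\}\geq\frac{\delta_0}{2kh^{d-1}}=:\delta_1 .
\]
Let $\delta_2=\delta_1/(4\kappa)<1$. Let $T$ be the set of matrices of nuclear norm one at distance at most $\delta_2$ from $\mathcal K$. Each of them is within $2\delta_2$ of an element of $\mathcal K$ of nuclear norm one. By \eqref{eq:first}, $\E\min\{|x^*Zx|,h\}\geq\delta_1/2$ for all $Z\in T$. Lemma \ref{lem:sample} shows that, with the stated probability, $\|\A(Z)\|_{\ell_q}\geq m^{1/q}\delta_1/4$ on $T$.

Finally, let $Z=X^\#-X$, so that $\|\A(Z)\|_{\ell_q}\leq2\eta$. By Lemma \ref{lem:cone}, either $\|Z\|_*\leq2\|X_c\|_*/\delta_2$ or $Z/\|Z\|_*\in T$. In the second case $\|Z\|_*\leq8\eta/(\delta_1m^{1/q})$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

Vectors whose entries have constant modulus cannot distinguish the standard basis vectors; see e.g.\ \cite{KS}. We impose a block version of this degeneracy and change the uniform distribution in no other way.

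Fix $0<y<1$ and an orthogonal decomposition
\[
\C^n=E_0\oplus\bigoplus_{\nu=1}^J(E_\nu\oplus E'_\nu),\qquad\dim E_\nu=p,\quad\dim E'_\nu=p'\quad(\nu\geq1),
\]
where $E_0=\{0\}$ is allowed. For almost every $z$, define $\Phi(z)$ by rescaling the components of $z$ in $E_\nu$ and $E'_\nu$ by positive factors, for each $\nu\geq1$, so that their squared norms keep their sum and have ratio $y:(1-y)$. The map $\Phi$ preserves norms and is positively homogeneous. Put
\[
R(i,j)=y^i(1-y)^j\frac{(p+p')_{i+j}}{(p)_i\,(p')_j}.
\]

\begin{lemma}\label{lem:spectrum}
The $t$-th moment operator of $\Phi(u)$ acts on the summand
\[
\sym^{i_0}(E_0)\otimes\bigotimes_{\nu=1}^J\sym^{i_\nu}(E_\nu)\otimes\sym^{j_\nu}(E'_\nu),\qquad i_0+\sum_{\nu=1}^J(i_\nu+j_\nu)=t,
\]
of $\sym^t(\C^n)$ as the scalar $\prod_{\nu=1}^JR(i_\nu,j_\nu)$.
\end{lemma}

\begin{proof}
The law of $\Phi(u)$ is invariant under the product of the unitary groups of the blocks. The nonzero summands are irreducible and pairwise inequivalent for this group, so the operator is a scalar on each of them by Schur's lemma. If $\Pi$ projects onto a summand, this scalar is
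\[
\frac{\E\|\Pi\,\Phi(u)^{\otimes t}\|^2}{\E\|\Pi\,u^{\otimes t}\|^2}
=\frac{\E\|\Pi\,\Phi(g)^{\otimes t}\|^2}{\E\|\Pi\,g^{\otimes t}\|^2}.
\]
Now $\|\Pi z^{\otimes t}\|^2$ is a multinomial coefficient times $\|z_{E_0}\|^{2i_0}\prod_\nu\|z_{E_\nu}\|^{2i_\nu}\|z_{E'_\nu}\|^{2j_\nu}$. The squared norms of the components of $g$ are independent Gamma variables, and the formula follows.
\end{proof}

We make two further observations. First, let $E$ be a subspace of dimension $p$. Adding the uniform distribution on the unit sphere of $E$, with weight $\varepsilon(p)_t/(n)_t$, adds $\varepsilon$ times the projection onto $\sym^t(E)$ to the moment operator. We call the added vectors \emph{exceptional}. Renormalizing the total weight leaves $\kappa_t$ unchanged and only lowers their probability. Second, by Carath\'eodory's theorem, each distribution that we use can be replaced by a finite ensemble within its support that has the same $t$-th moment operator. We may therefore work with the continuous distributions. Below, $P_E$ is the orthogonal projection onto $E$.

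\begin{proof}[Proof of Theorem \ref{th:lower}]
\emph{Part (a).} Take $J=1$, $p=p'=r$ and $y=1/2$. Then $P_{E_1}$ and $P_{E'_1}$ always give the same measurements. The identity
\[
R(i,j)=\frac{(r+i)R(i+1,j)+(r+j)R(i,j+1)}{2r+i+j}
\]
shows that the extreme values of $R$ on $\{i+j\leq d\}$ are attained on $\{i+j=d\}$. On this line $R(i+1,j-1)/R(i,j)=(r+j-1)/(r+i)$, so $R$ increases from both ends towards the middle. The minimum and the maximum on $\{i+j\leq d\}$ are thus
\[
R^-_d=R(d,0),\qquad R^+_d=R(\lceil d/2\rceil,\lfloor d/2\rfloor),
\]
and $R_d^+/R_d^-=K(d,r)$. By Lemma \ref{lem:spectrum}, $\kappa_t=K(t,r)$.

\emph{Part (b).} We start from the same distribution. Since
\[
R(t-1,1)=\frac{2r+t-1}{2r}R(t-1,0)\geq R^-_{t-1},
\]
the only eigenvalues below $R^-_{t-1}$ are those on $\sym^t(E_1)$ and $\sym^t(E'_1)$. We raise both to $R^-_{t-1}$ by adding exceptional vectors. As $R^-_{t-1}\leq R(0,0)=1$, these have total probability at most $2(r)_t/(n)_t$. The new ensemble satisfies
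\[
\kappa_t\leq\frac{R^+_t}{R^-_{t-1}}=\frac{R_t^+}{R_{t-1}^+}K(t-1,r).
\]
The last fraction equals $1$ for odd $t$ and $\frac{2r+t-1}{2r+t-2}$ for even $t$. A sample without exceptional vectors is ambiguous, so a union bound proves the first two claims.

For $t=3$ and $n\geq10r$, take instead $J=\lfloor n/(2r)\rfloor\geq5$. Since $R(i,j)=1$ for $i+j\leq1$, each product in Lemma \ref{lem:spectrum} has at most one factor different from $1$. After raising the eigenvalues on all $\sym^3(E_\nu)$ and $\sym^3(E'_\nu)$, $\nu\geq1$, to $R_2^-$, we again have $\kappa_3\leq K(2,r)$. The exceptional vectors of each pair $E_\nu,E'_\nu$ have the same probability $\pi\leq2(r)_3/(n)_3\leq1/2$.

Let $N$ count the pairs none of whose exceptional vectors is sampled. The sample is ambiguous if $N\geq1$. For the stated $m$ we have $\E N=J(1-\pi)^m\geq Je^{-2\pi m}\geq\sqrt J$. Also $\operatorname{Var}N\leq\E N$, because $(1-2\pi)^m\leq(1-\pi)^{2m}$. Chebyshev's inequality gives $\Prob(N=0)\leq J^{-1/2}<1/2$.

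\emph{Part (c).} Let $d=t$ for the first claim and $d=t-1$ for the second. For large $r$, take $J=1$ and
\[
r'=\lceil t\sqrt r\rceil,\quad p=r-r',\quad p'=\lceil r^{3/2}\rceil,\quad\sigma=1+\frac{d-1}{2r},\quad y=\frac{\sigma p}{\sigma p+p'} .
\]
The quadratic form of $Z=P_{E_1}/p-\sigma P_{E'_1}/p'$ vanishes at $\Phi(u)$. Choose a subspace $E''\subset E'_1$ of dimension $r'$ and let $X=P_{E_1}/p-\sigma P_{E''}/p'$, which has rank $r$. Since $2r'/p'\geq t/r>\sigma-1$,
\[
\|X-Z\|_*=\sigma-\sigma r'/p'<1+\sigma r'/p'=\|X\|_* .
\]
Hence \eqref{eq:P} fails to recover $X$ whenever $\A(Z)=0$.

For $i+j\leq t$ we have
\[
R(i,j)=\sigma^i\,\frac{p^i}{(p)_i}\cdot\frac{(p')^j}{(p')_j}\cdot\frac{(p+p')_{i+j}}{(\sigma p+p')^{i+j}} .
\]
As $(\sigma-1)p\leq t$, the last two factors are $1+O(1/p')$. Therefore
\[
\log R(i,j)=\frac{i(d-i)}{2r}+O(r^{-3/2}),
\]
with constants depending only on $t$. If $d=t-1$, we raise the eigenvalue $R(t,0)<1$ to $1$, using exceptional vectors of probability at most $(r)_t/(n)_t$. In both cases we obtain
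\[
\log\kappa_t=\frac{\lfloor d^2/4\rfloor}{2r}+O(r^{-3/2})=\Big(\frac12+O(r^{-1/2})\Big)\log K(d,r).
\]
Since $\A(Z)=0$ for every sample without exceptional vectors, both claims follow.
\end{proof}

\subsection{Proof of Theorem \ref{th:accuracy}}

We now need constants that are independent of $r$ and $t$. We obtain them by letting the power $k$ depend on the matrix. In this subsection $c,C>0$ denote absolute constants, and $\theta=\theta_\infty$.

\begin{lemma}\label{lem:uniform}
Assume the setting of Theorem \ref{th:accuracy}, with $c_0$ sufficiently small. If $Z\in\Hn$ satisfies $\|Z\|_F=1$ and $\|Z\|_*\leq2\sqrt s$, then
\[
\E\min\{(x^*Zx)^2,L^2\}\geq c .
\]
\end{lemma}

\begin{proof}
We may assume that $\tau:=\tr Z_+\geq\tr Z_-$. Then $1/2\leq\tau\leq\min\{2\sqrt s,\sqrt n\}$. Put
\[
k=\max\big\{1,\min\{\lfloor t/4\rfloor,\lfloor\tau/40\rfloor\}\big\},\qquad\omega=k/\tau .
\]
Then $k\leq\sqrt n$ and $3k\leq t$, and $4k\leq t$ if $t\geq4$. Moreover, $c\min\{1,t/\sqrt s\}\leq\omega\leq2$, and $\omega\leq1/40$ if $k\geq2$. Define the following functions of $z\in\C^n$:
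\begin{gather*}
U=z^*Z_+z/\tau,\qquad V=z^*Z_-z/\tau,\qquad Y=k(U-V)=\omega\,z^*Zz,\\
F=(U^k-V^k)^2,\qquad W=U^k+V^k .
\end{gather*}
By the mean value theorem,
\begin{equation}\label{eq:pointwise}
F\leq\min\{W^2,\,(1+W)^2Y^2\}.
\end{equation}
We write $\E_g$ and $\E_x$ for the expectations at $z=g$ and at $z=x$. Let $\Delta=\min\{1,\E_gY^2\}$. Since $\E_gY^2=\omega^2(1+(\tr Z)^2)$,
\begin{equation}\label{eq:Delta}
\Delta\geq\omega^2/4\geq c\min\{1,t^2/s\},\qquad\text{and hence}\qquad\theta\leq Cc_0\Delta .
\end{equation}

\emph{Step 1: Gaussian estimates.} We claim that
\begin{equation}\label{eq:gaussian}
\E_gW^8\leq C,\qquad\E_gFW\leq C\Delta,\qquad\E_gF^2\leq C\Delta^2,\qquad\E_gF\geq c\Delta .
\end{equation}
For $k=1$ the first bound follows from Lemma \ref{lem:gauss}(i). For $k\geq2$, let $\lambda_i\leq1$ be the eigenvalues of $Z_+$. Using $U\leq e^{U-1}$, and $(1-y)^{-1}\leq e^{y+y^2}$ for $0\leq y\leq1/2$, we get
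\[
\E_gU^{8k}\leq e^{-8k}\prod_i(1-8\omega\lambda_i)^{-1}\leq e^{64\omega^2}.
\]
The same bound holds for $V$, because $\tr Z_-\leq\tau$.

As $Y$ is a polynomial of degree two, Gaussian hypercontractivity \cite[Chapter 5]{J} gives $\|Y\|_{L^p}\leq(p-1)\|Y\|_{L^2}$ for $p\geq2$. The second and third bounds in \eqref{eq:gaussian} now follow from \eqref{eq:pointwise}, the first bound and the Cauchy--Schwarz inequality.

The last bound is clear for $k=1$, where $F=Y^2$. Let $k\geq2$. The Paley--Zygmund inequality gives $\Prob_g(Y^2\geq\Delta/4)\geq(3/4)^2/3^4=1/144$. Since $\E_gU=1$ and $\operatorname{Var}_gU\leq\tau^{-2}$, Chebyshev's inequality gives $\Prob_g(U<1-\frac1{2k})\leq4\omega^2\leq1/400$. So with probability at least $\frac1{144}-\frac1{400}$ we have both $Y^2\geq\Delta/4$ and $U\geq1-\frac1{2k}$. On this event, the interval between $U$ and $V$ meets $[1-\frac1k,\infty)$ in length at least $\min\{|U-V|,\frac1{2k}\}$. There the derivative of $y^k$ is at least $k/e$. Hence
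\[
|U^k-V^k|\geq e^{-1}\min\{|Y|,1/2\}\geq\sqrt\Delta/(2e),
\]
which completes the proof of \eqref{eq:gaussian}.

\emph{Step 2: transfer to the design.} If $f_1,f_2$ are positive of degree $j\leq t$, then Lemma \ref{lem:compare} gives
\[
|\E_x(f_1-f_2)-\gamma_j\E_g(f_1-f_2)|\leq\theta\,\E_g(f_1+f_2).
\]
Expanded in $U$ and $V$, the functions $F$, $FW$ and $F^2$ are such differences, of degrees $2k$, $3k$ and $4k$. The corresponding sums $f_1+f_2$ are $W^2$, $W^3$ and $W^4$. Also $\gamma_{2k}\geq e^{-2}$, because $k^2\leq n$. For $c_0$ small enough, \eqref{eq:Delta} and \eqref{eq:gaussian} therefore yield absolute constants $c_4\leq1\leq C_4$ such that
\[
\E_xF\geq c_4\Delta,\qquad\E_xFW\leq C_4\Delta,\qquad\E_xF^2\leq C_4(\Delta^2+\theta),
\]
where the last bound requires $t\geq4$.

\emph{Step 3: truncation.} Let $M=4C_4/c_4$. Put $\Lambda=M(\Delta+\theta/\Delta)$ if $t\geq4$, and $\Lambda=M^2$ if $t=3$. By \eqref{eq:Delta}, $\Lambda/\Delta\leq CL^2$ in both cases. The event $\{W>M\}$ contributes at most $c_4\Delta/4$ to $\E_xF$. For $t\geq4$ the same is true of $\{F>\Lambda\}$, while for $t=3$ this event is contained in $\{W>M\}$. Outside the two events, \eqref{eq:pointwise} and \eqref{eq:Delta} give
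\[
F/\Delta\leq\min\{4(1+M)^2(x^*Zx)^2,\,\Lambda/\Delta\}\leq C\min\{(x^*Zx)^2,L^2\}.
\]
Taking expectations, we find $c_4/2\leq C\,\E\min\{(x^*Zx)^2,L^2\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:accuracy}]
Let
\[
T_{\rho,r}=\Big\{Z\in\Hn:\|Z\|_F=1,\ \|Z_r\|_F>\frac\rho{\sqrt r}\|Z_c\|_*\Big\}.
\]
We use the null space criterion of \cite[Theorem 3.1, Remark 3.2 and Lemma 3.3]{KKRT}. It states that if $\inf_{Z\in T_{\rho,r}}\|\A(Z)\|_{\ell_q}>1/\tau$ for some $\tau>0$, then for all $X\in\Hn$ every solution of \eqref{eq:P} satisfies
\[
\|X-X^\#\|_F\leq\frac{2(1+\rho)^2}{(1-\rho)\sqrt r}\|X_c\|_*+\frac{2\tau(3+\rho)}{1-\rho}\,\eta .
\]
Every $Z\in T_{\rho,r}$ has $\|Z\|_*\leq(1+\rho^{-1})\sqrt r\leq2\sqrt s$. Since $\min\{y^2,L^2\}\leq L\min\{|y|,L\}$, Lemma \ref{lem:uniform} gives $\E\min\{|x^*Zx|,L\}\geq c/L$. We may assume that $c_0\leq1/2$, so that $\kappa_t\leq3$. Now apply Lemma \ref{lem:sample} with $R=2\sqrt s$, $h=L$ and $\delta=c/L$. For $m\geq C_1L^2sn$ it shows that the criterion holds with $\tau=C_3L/m^{1/q}$, with probability at least $1-\exp(-C_2m/L^2)$.

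For the converse, suppose first that $t^2\leq r$. The ensemble of Theorem \ref{th:lower}(a) then has accuracy $K(t,r)-1\leq e^{t^2/(4r)}-1\leq t^2/r$. If $t^2>r$, take an exact $t$-design in a hyperplane $v^\perp$. Its moment operator in $\C^n$ has the eigenvalues $0$ and $(n)_t/(n-1)_t=\frac{n+t-1}{n-1}\leq2$. So it has accuracy $1$, and it does not distinguish $vv^*$ from $0$.
\end{proof}

\appendix
\section{A covariance estimate}

The following bound avoids a factor $\log n$. The idea of using heavy-tailed covariance estimation for this purpose is taken from \cite{HL}; see also \cite{YXZ}. We include the argument because our ensembles are not isotropic.

\begin{lemma}\label{lem:cov}
If $t\geq3$, $\kappa_t\leq\kappa$ and $m\geq4n$, then $\E\|\sum_{j=1}^m\varepsilon_jx_jx_j^*\|_\infty\leq C(\kappa)\sqrt{mn}$.
\end{lemma}

\begin{proof}
We use the case $p=6$ of \cite[Theorem 1]{Ti}. Let $y_1,\ldots,y_m$ be independent copies of a centred vector $y\in\R^N$ with invertible covariance $\Sigma$. Suppose that $m\geq2N$ and that $\E\langle y,v\rangle^6\leq B\langle\Sigma v,v\rangle^3$ for all $v$. Then, with probability at least $1-1/N$,
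\[
\Big\|\frac1m\sum_{j=1}^my_jy_j^T-\Sigma\Big\|_\infty\leq C\|\Sigma\|_\infty\Big(\frac1m\max_j\langle y_j,\Sigma^{-1}y_j\rangle+B^{1/3}\sqrt{N/m}\Big).
\]

Let $y_j$ be $x_j$ times an independent uniform phase, regarded as a vector in $\R^{2n}$. It is centred and has norm $\sqrt n$. For unit vectors $v$, Lemma \ref{lem:compare} gives
\[
\E\langle y_j,v\rangle^2=\tfrac12\E|v^*x|^2\in[\alpha/2,\beta/2],\qquad\E\langle y_j,v\rangle^6\leq6\beta .
\]
Put $H=\sum_j(x_jx_j^*-\E xx^*)$. Since $|v^*x_j|^2=\langle y_j,v\rangle^2+\langle y_j,iv\rangle^2$, the quoted theorem gives $\|H\|_\infty\leq C(\kappa)\sqrt{mn}$ outside an event of probability at most $1/(2n)$. As $\E\|H\|_F^2\leq mn^2$, this event contributes at most $\sqrt{mn}$ to $\E\|H\|_\infty$, by the Cauchy--Schwarz inequality. Finally, symmetrization gives
\[
\E\Big\|\sum_{j=1}^m\varepsilon_jx_jx_j^*\Big\|_\infty\leq2\,\E\|H\|_\infty+\beta\sqrt m .\qedhere
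\]
\end{proof}

\end{document}
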